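\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\head}[1]{\smallskip\textit{#1}}

\begin{document}

\title{Matrix Completion via Concave Regularization: Linear Convergence of the Proximal Gradient Algorithm for Every Penalty and Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave penalties on the singular values are widely used in matrix completion, and the resulting problems are commonly solved by proximal gradient descent (PGD). Wen, Ying, Liu and Truong gave an eventually linear rate for this algorithm. They require a smooth penalty with a discontinuous thresholding function, the Kurdyka--\L ojasiewicz property, and nondegeneracy conditions at the unknown limit. We show that concavity alone is enough once a null set of observations is excluded. For every concave penalty, every sampling pattern and almost every observation, each PGD sequence either converges linearly or tends to infinity, and the second case cannot occur for an unbounded penalty. The penalty need not be smooth or definable, the thresholding function may be continuous, and the limit need not be isolated. The result covers hard thresholding, SCAD, the minimax concave penalty, truncated and weighted nuclear norms, and rank constraints. For smooth penalties with discontinuous thresholding we identify the limit of the ratio of successive errors. For the standard penalties of this kind, an arbitrarily small vanishing perturbation makes the limit a local minimizer almost surely. Examples show that the null set, concavity, the divergent case and the perturbation cannot be omitted.
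\end{abstract}

\section{Introduction}

In matrix completion, the entries of an unknown matrix $M\in\R^{m\times n}$, $m\le n$, are observed on an index set $\Omega$, and the other entries are to be inferred. Let $d=|\Omega|$ and let $\A:\R^{m\times n}\to\R^d$ list the entries in $\Omega$. The data are
\begin{equation}\label{model}
y=\A M+\text{noise}.
\end{equation}
The task is meaningful when $M$ is close to a matrix of low rank. The convex approach penalizes the nuclear norm \cite{CR}, which shrinks large singular values as much as small ones. Concave penalties reduce this bias and lead to the problem
\begin{equation}\label{problem}
\min_X\ F(X):=G(X)+\bar R(X),
\end{equation}
where $G(X)=\frac12\|\A X-y\|^2$ and $\bar R$ is a sum of concave functions of the singular values. The proximal gradient descent (PGD) algorithm for \eqref{problem} alternates a gradient step on $G$ with a thresholding of the singular values.

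The starting point of this paper is the analysis of PGD by Wen, Ying, Liu and Truong \cite{Wen}. Their main result \cite[Theorem 3]{Wen} states an eventually linear rate under four groups of hypotheses:
\begin{itemize}
\item[(a)] the penalty is $C^2$ on $(0,\infty)$, its derivative is convex, and its thresholding function has a jump;
\item[(b)] the Kurdyka--\L ojasiewicz (KL) property holds;
\item[(c)] a Hessian condition holds at the limit $X^*$;
\item[(d)] a nondegeneracy assumption holds, with constants that are large enough compared with the curvature of the penalty. It includes $\|\A(X-X^*)\|^2\ge\xi\|X-X^*\|^2$ for nearby $X$ of the same rank $r$.
\end{itemize}
Conditions (c) and (d) concern a point that is not known in advance, and (d) is impossible when $d<r(m+n-r)$.

Other linear rates for spectral penalties are also conditional. For the nuclear norm, Zhou and So \cite{ZS} assume strict complementarity. Liang, Fadili and Peyr\'e \cite{LFP} treat nonconvex partly smooth penalties under nondegeneracy and second-order conditions. Vu, Chunikhina and Raich \cite{Vu} find the exact local rate of iterative hard thresholding at an exact completion where $\A$ is injective on the tangent space. For Schatten-$q$ penalties, Shen et al.\ \cite{Shen} recently proved sublinear rates for a variant of PGD when $0\le q\le1$, and a linear rate when $q=1$ under a condition of strict complementarity type. A factorized Schatten-$q$ model is studied under restricted strong convexity in \cite{CSZ}. General rules for KL exponents appear in \cite{LP,JO}. In particular, Li and Pong \cite{LP} obtain the exponent $1/2$ for the vector versions of the SCAD and minimax concave (MC) problems, using a piecewise quadratic structure that the matrix versions lack.

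Nondegeneracy can sometimes be obtained by genericity. A semialgebraic function becomes nondegenerate after almost every linear perturbation \cite{DIL}. This does not apply to \eqref{problem}, because changing $y$ perturbs $F$ in only $d$ of the $mn$ directions. Genericity of $y$ alone was used in \cite{Vaiter} for the sensitivity analysis of convex, definable, partly smooth regularizers.

\subsection{Contribution}

Fix any concave penalty and any $\Omega$. For all $y$ outside a set of Lebesgue measure zero, we prove:
\begin{enumerate}
\item an error bound at every stationary point (Theorem 1);
\item linear convergence of every PGD sequence that has a cluster point, with none of (a)--(d) assumed (Theorem 2);
\item quadratic growth in the observed entries at every local minimizer (Theorem 3);
\item for the hard, $\ell_q$ and log-$q$ penalties, a necessary and sufficient test for local minimality, which the limit of a slightly perturbed PGD passes almost surely (Theorem 4);
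\item under (a) alone, convergence of the ratio of successive errors to a number below one (Theorem 5).
\end{enumerate}
If the noise in \eqref{model} has a density, these statements hold with probability one for every $M$. They concern the eventual behavior of the algorithm. They give no iteration count or recovery guarantee, and they do not cover a prescribed $y$, such as noiseless samples of a low-rank matrix.

The main work is Theorem 1. An arbitrary concave function admits no smooth stratification, and its derivative may be singular. We therefore stratify only the residual $y-\A X$, handle the penalty through the signs of its increments, and apply the area formula. The passage from Theorem 1 to Theorem 2 is the usual KL argument \cite{ABS}. Theorem 4 builds on the known link between the exponent $1/2$ and the Morse--Bott property \cite{Feehan,RB}, and on the idea of avoiding strict saddles along an active manifold \cite{DD,DDJ}. Theorem 5 uses an argument of Poincar\'e--Perron type \cite{Pituk}.

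\textit{Outline:} Section II describes the penalties and the algorithm. Section III states the results, Section IV gives examples that delimit them, and Section V concludes. The proofs are in the appendices.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values. For $x\in\R^m$, $\diag(x)$ is the $m\times n$ diagonal matrix. $\mathcal M_r$ is the manifold of matrices of rank $r$, and $\grad$ is the gradient along it. The adjoint of $\A$ is $\A^*$. The positive constants $c$ and $C$ may change from line to line. We use only that $\A$ is linear with operator norm at most one, so the results also apply to general linear measurements.

\section{Proximity Operator and Proximal Gradient Algorithm}

\subsection{Concave Penalties}

Fix $1\le r_0\le m$ and set
\begin{equation}
\bar R(X)=\begin{cases}\sum_{i=1}^mR_i(\sigma_i(X)),&\rank X\le r_0,\\+\infty,&\text{otherwise.}\end{cases}
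\end{equation}
The regularization parameter is absorbed in the $R_i$. The following assumption is in force throughout.

\head{Assumption 1:} Each $R_i:[0,\infty)\to[0,\infty)$ is concave with $R_i(0)=0$, and each $R_{i+1}-R_i$ is nondecreasing.
\smallskip

The setting of \cite{Wen} is $r_0=m$ and $R_1=\dots=R_m$, in which case the last condition is void. Table I lists examples. Each $R_i$ is nondecreasing and lower semicontinuous, and it may jump at $0$. For $x>0$, let $\partial R_i(x)\subset[0,\infty)$ be the closed interval between the two one-sided derivatives. Concavity gives
\begin{equation}\label{mono}
(x-x')(z-z')\le0,\quad z\in\partial R_i(x),\ z'\in\partial R_i(x').
\end{equation}

\begin{table}[!t]
\caption{Some penalties covered by the results ($0<q<1$).}
\centering\footnotesize
\renewcommand\arraystretch{1.35}
\begin{tabular}{|l|l|c|}
\hline
Penalty & $R_i(x)$ for $x>0$ & Theorems\\\hline
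Hard & $\lambda$ & 1--5\\
$\ell_q$ & $\lambda x^q$ & 1--5\\
Log-$q$ & $\lambda\log(1+x^q)$ & 1--5\\
MC & $\int_0^x(\lambda-t/a)_+\,dt$ & 1--3\\
SCAD & $\int_0^x\min\{\lambda,\frac{(a\lambda-t)_+}{a-1}\}\,dt$ & 1--3\\
Capped $\ell_1$ & $\lambda\min\{x,a\}$ & 1--3\\
Weighted nuclear & $\lambda_ix$, $0\le\lambda_1\le\dots\le\lambda_m$ & 1--3\\
Truncated nuclear & $\lambda x$ if $i>r$, else $0$ & 1--3\\
Rank constraint & $0$, with $r_0<m$ & 1--3\\\hline
\end{tabular}
\end{table}

\subsection{Generalized Singular Value Thresholding}

For $L>0$, let $P_L(Q)$ be the nonempty set of minimizers of $\bar R(X)+\frac L2\|X-Q\|^2$. The next notion records its first-order conditions.

\head{Definition 1. [Spectral pair]:} $(X,Z)$ is a spectral pair if $\rank X\le r_0$ and there are orthonormal systems $(u_i)$ and $(v_i)$ such that
\begin{equation}\label{pair}
X=\sum_{i=1}^mx_iu_iv_i^T,\qquad Z=\sum_{i=1}^mz_iu_iv_i^T,
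\end{equation}
where $x_i=\sigma_i(X)$, $z_i\ge0$, and $z_i\in\partial R_i(x_i)$ whenever $x_i>0$. The \emph{residual} of the pair is $E=Z+\nabla G(X)$. We call $X$ \emph{stationary} if $(X,-\nabla G(X))$ is a spectral pair.
\smallskip

The $z_i$ need not be ordered. A bounded sequence of spectral pairs has a subsequence along which all of $x_i,z_i,u_i,v_i$ converge. We then say that the \emph{decompositions converge}. The limit is a spectral pair, because the graph of $\partial R_i$ is closed in $(0,\infty)\times\R$.

\head{Property 1:} If $X\in P_L(Q)$, then $(X,L(Q-X))$ is a spectral pair, and each nonzero $\sigma_i(X)$ minimizes
\begin{equation}\label{scalar}
R_i(x)+\tfrac L2(x-\sigma_i(Q))^2\quad\text{over }x\ge0.
\end{equation}

Indeed, $X$ maximizes $\langle\cdot,Q\rangle$ among the matrices with its singular values. By the equality case of von Neumann's trace inequality \cite{Lewis}, $X$ and $Q$ have a common ordered singular value decomposition (SVD). By Assumption 1, sorting a nonnegative vector in decreasing order does not increase $\sum_iR_i(x_i)$. Varying one nonzero $x_i$, which cannot raise the rank, therefore shows that it minimizes \eqref{scalar}. Hence $L(\sigma_i(Q)-x_i)\in\partial R_i(x_i)$.

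\subsection{PGD Algorithm for Matrix Completion}

Fix $L>1$ and any $X^0$. We study the iteration
\begin{equation}\label{pgd}
X^{k+1}\in P_L(Q^k),\quad Q^k=X^k-\tfrac1L\big(\nabla G(X^k)-\Xi^k\big),
\end{equation}
where $\|\Xi^k\|\le\epsilon_k:=\epsilon_0\omega^k$, $\epsilon_0\ge0$ and $0<\omega<1$. The name PGD refers to the case $\epsilon_0=0$, which is the algorithm of \cite{Wen}. The perturbation is needed only in Theorem 4(ii).

Let $\B=LI-\A^*\A$, so that $(L-1)I\preceq\B\preceq LI$. Then \eqref{pgd} says that $X^{k+1}$ minimizes
\begin{equation}\label{sub}
F(X)+\tfrac12\langle X-X^k,\B(X-X^k)\rangle-\langle\Xi^k,X\rangle .
\end{equation}
By Property 1, $X^{k+1}$ belongs to a spectral pair with residual
\begin{equation}\label{res}
E^{k+1}=\Xi^k-\B(X^{k+1}-X^k).
\end{equation}

\section{Convergence Analysis}

We begin with a perturbation lemma. Its error terms depend on the rate at which $Z$ changes and require no rate for $X$. This lets us do without injectivity of $\A$.

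\head{Lemma 1:} Let $(X_k,Z_k)$ be spectral pairs whose decompositions $(x_i^k,z_i^k,u_i^k,v_i^k)$ converge to \eqref{pair}. Suppose that $\|Z_k-Z\|=O(t_k)$ and $t_k\to0$. Let $\dot z\in\R^m$ satisfy $\dot z_i=\dot z_j$ whenever $z_i=z_j$, and $\dot z_i=0$ whenever $z_i=0$. Then
\begin{gather}
z_i^k-z_i=u_i^T(Z_k-Z)v_i+o(t_k),\label{l1}\\
\Big\langle\sum_i\dot z_iu_iv_i^T,X_k-X\Big\rangle=\sum_i\dot z_i(x_i^k-x_i)+O(t_k^2).\label{l2}
\end{gather}
Further, let $\dot x\in\R^m$, let $K_1,K_2$ be skew-symmetric, and set
\begin{equation}\label{vel}
\begin{split}
\dot X&=K_1X+XK_2+\textstyle\sum_i\dot x_iu_iv_i^T,\\
\dot Z&=K_1Z+ZK_2+\textstyle\sum_i\dot z_iu_iv_i^T.
\end{split}
\end{equation}
Then
\begin{multline}\label{l3}
\langle\dot Z,X_k-X\rangle-\langle\dot X,Z_k-Z\rangle\\
=\sum_i\big[\dot z_i(x_i^k-x_i)-\dot x_i(z_i^k-z_i)\big]+o(t_k).
\end{multline}

\textit{Proof:} See Appendix A.

\subsection{Convergence for a General Concave Penalty}

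\head{Theorem 1. [Error bound]:} There is a Lebesgue null set $\mathcal N\subset\R^d$, depending only on $\A$ and $R_1,\dots,R_m$, with the following property. Let $y\notin\mathcal N$ and let $X^*$ be stationary. Then there are $C,\varepsilon>0$ such that every spectral pair $(X,Z)$ with $\|X-X^*\|+\|E\|<\varepsilon$ satisfies
\begin{equation}\label{eb}
\|\A(X-X^*)\|\le C\|E\|.
\end{equation}
If in addition $F(X)<F(X^*)+\varepsilon$, then
\begin{equation}\label{kl}
F(X)-F(X^*)\le C\|E\|^2.
\end{equation}

The proof is in Appendix B. Since $\bar R\ge0$, each proximal subgradient $Z$ of $\bar R$ at $X$ satisfies $X\in P_L(X+Z/L)$ for large $L$. Limiting subgradients are limits of proximal ones \cite[Ch.~8]{RW}, so they also form spectral pairs. Thus \eqref{kl} implies that $F$ has the KL property with exponent $1/2$ at every critical point. The main result follows from it.

\head{Theorem 2. [Linear convergence]:} Let $y\notin\mathcal N$ and $L>1$, and let $\{X^k\}$ be any sequence satisfying \eqref{pgd}. Then either $\|X^k\|\to\infty$, or there are a stationary point $X^*$, $C>0$ and $\rho\in(0,1)$ such that
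\[
\|X^k-X^*\|\le C\rho^k\quad\text{for all }k.
\]
The first case is impossible if $R_1$ is unbounded. In the second case, if $\epsilon_0=0$, then for all large $k$ and all $j\ge1$,
\begin{gather*}
F(X^{k+1})-F(X^*)\le\rho^2\big(F(X^k)-F(X^*)\big),\\
\|X^{k+j}-X^*\|\le C\rho^j\min\{\|X^k-X^*\|,\|X^{k+1}-X^k\|\}.
\end{gather*}

The proof is in Appendix C. The same null set serves for all step sizes, initial points, rank bounds and choices among tied minimizers.

In \cite{Wen}, a point is called an $\Omega$-restricted strictly local minimizer if every small nonzero change of its entries in $\Omega$ increases $F$. For almost all data, every local minimizer has a stronger property.

\head{Theorem 3. [Growth in the observed entries]:} Let $y\notin\mathcal N$ and let $X^*$ be a local minimizer of $F$ with $F(X^*)<\infty$. Then there is $c>0$ such that, for all $X$ near $X^*$,
\[
F(X)\ge F(X^*)+c\|\A(X-X^*)\|^2.
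\]

\textit{Proof:} See Appendix D.

\subsection{Local Minimality for Discontinuous Thresholding}

The remaining results use the following assumption, which is implied by Assumptions 1 and 2 of \cite{Wen}.

\head{Assumption 2:} All $R_i$ equal one function $R$, which is $C^2$ on $(0,\infty)$. There is $\beta>0$ such that, for every $Q$, every nonzero minimizer of \eqref{scalar} is at least $\beta$.
\smallskip

If $X^k\to X^*$, then $\rank X^k=\rank X^*$ for large $k$, as in \cite[Lemma 4]{Wen}, because no singular value of $X^k$, $k\ge1$, lies in $(0,\beta)$.

Let $X^*$ be stationary, of rank $r$. Near $X^*$ on $\mathcal M_r$ we have $\bar R(X)=\operatorname{tr}g(XX^T)$, where the $C^2$ function $g$ vanishes near $0$ and equals $R(\sqrt t)$ near the positive eigenvalues of $X^*X^{*T}$. Such a trace function is $C^2$ \cite{LS}, and
\begin{equation}\label{gradR}
\grad\bar R(X)=\textstyle\sum_{i\le r}R'(x_i)u_iv_i^T.
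\end{equation}
For a spectral pair $(X,Z)$, this is the tangential part of $Z$. In particular $\grad F(X^*)=0$. Choose a smooth local parametrization $\varphi$ of $\mathcal M_r$ with $\varphi(0)=X^*$ and $D\varphi(0)^*\B D\varphi(0)=I$, and put
\begin{equation}\label{hess}
f=F\circ\varphi-F(X^*),\qquad H=\nabla^2f(0).
\end{equation}
The eigenvalues of $H$ do not depend on the choice of $\varphi$.

\head{Theorem 4. [Convergence to a local minimizer]:} Let $y\notin\mathcal N$ and let Assumption 2 hold. Suppose that $R(x)/x\to\infty$ as $x\downarrow0$, and that on $(0,\infty)$ either $R''<0$ or $R''\equiv0$.

(i) A stationary point is a local minimizer of $F$ if and only if $H\succeq0$.

(ii) In \eqref{pgd}, let the $\Xi^k$ be independent with densities on $\R^{m\times n}$, and let ties be resolved by a fixed Borel rule. Then for every $X^0$, almost surely, either $\|X^k\|\to\infty$ or $X^k$ converges linearly to a local minimizer.
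\smallskip

The proof is in Appendix E. Part (i) allows $H$ to be singular. In part (ii), $\epsilon_0>0$ and $\omega$ may be arbitrarily small.

\head{Corollary 1. [$\ell_q$ and log-$q$ penalties]:} For these penalties and $y\notin\mathcal N$, the iteration in Theorem 4(ii) almost surely converges linearly to a local minimizer, which is also an $\Omega$-restricted strictly local minimizer.
\smallskip

Here $R$ is unbounded, and Assumption 2 holds because $R''(x)<-L$ for small $x$. So the corollary follows from Theorems 2--4.

\subsection{Exact Linear Rate for Discontinuous Thresholding}

\head{Theorem 5. [Exact eventual rate]:} Let $y\notin\mathcal N$ and let Assumption 2 hold. Let $\{X^k\}$ be a PGD sequence with a cluster point $X^*$. Then either $X^k=X^*$ for all large $k$, or $H$ has an eigenvalue $\mu>0$ such that
\[
X^{k+1}-X^*=\frac{X^k-X^*}{1+\mu}+o(\|X^k-X^*\|).
\]

The proof is in Appendix F. Taking $\rho\in(1/(1+\mu),1)$ and using the triangle inequality gives the two conclusions of \cite[Theorem 3]{Wen}, without hypotheses (b)--(d).

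\head{Corollary 2. [One-step contraction]:} Under the conditions of Theorem 5, there is $\rho\in(0,1)$ such that for all large $k$,
\begin{align*}
\|X^{k+1}-X^*\|&\le\rho\|X^k-X^*\|,\\
\|X^{k+1}-X^*\|&\le\tfrac{\rho}{1-\rho}\|X^{k+1}-X^k\|.
\end{align*}

\section{Examples}

The examples below show that the qualifications in Section III are needed. All use PGD with a common penalty $R$ and no rank constraint.

\head{Example 1. [The null set]:} Let $m=n=d=1$, $R(x)=4\sqrt x$, $y=3$, $L=5$ and $x_0>1$. The threshold of $P_L$ is $\frac32(\frac45)^{2/3}<\frac75$. Above it $P_L$ is strictly increasing, and $P_L(\frac75)=1$. Since $Q^k=(4x_k+3)/5$, all iterates exceed $1$, and $x_k=x_{k+1}+F'(x_{k+1})/4$. The derivative $F'(x)=x-3+2x^{-1/2}$ is positive for $x>1$ and is asymptotic to $\frac34(x-1)^2$ at $1$. Hence $x_k-1\sim16/(3k)$.

\head{Example 2. [Concavity]:} Let $m=n=2$, $\Omega=\{(1,1)\}$, $R(x)=x^4$ and $X^0=I$. The iterates are diagonal, and their $(2,2)$ entries satisfy $x_k=x_{k+1}+4x_{k+1}^3/L$. These decay like $k^{-1/2}$ for every $y$.

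\head{Example 3. [The perturbation]:} Let $m=n=2$, let $\Omega$ be the diagonal, and let $\bar R=\rank$ and $L=2$, so that the threshold is $1$. Take any data with $y_{11}>2>y_{22}>0$. The initial points with $\sigma_1(Q^0)<1$ form a nonempty open set. From each of them, $X^k=\diag((1-2^{1-k})y_{11},0)$ for $k\ge1$. The limit is not a local minimizer, because $y_{11}(1,t)^T(1,t)$ has a smaller objective for small $t\ne0$. So random data and a random start cannot replace the perturbation in Theorem 4(ii). The example also shows that \cite[Corollary 1]{Wen}, on convergence of hard thresholding to a local minimizer, does not hold as stated.

\head{Example 4. [Divergence]:} Let $m=n=2$, with only the $(2,2)$ entry missing, and let $\bar R=\frac12\rank$ and $L=2$. Take $(y_{11},y_{12},y_{21})$ close to $(0.1,1,1)$ and
\[
X^0=\begin{pmatrix}-0.1&1\\1&-10\end{pmatrix}.
\]
Then $F(X^k)<0.53$ for all $k$. This forces $\rank X^k=1$, $G(X^k)<0.03$ and, by \eqref{sub}, $\|X^{k+1}-X^k\|<0.25$. It follows that $X^k_{12},X^k_{21}>0.75$ and $|X^k_{11}|<0.35$. Hence $|X^k_{22}|>1$, and by induction $X^k_{22}<-1$.

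A cluster point $X$ would be stationary by Appendix C. Then $Z=-\nabla G(X)$ would satisfy $Z^TX=0$, $XZ^T=0$ and $Z_{22}=0$, which give $Z=0$. This would imply $X_{22}=y_{12}y_{21}/y_{11}>0$, a contradiction. Thus $\|X^k\|\to\infty$ for an open set of data.

\section{Conclusion}

For almost all observations, concavity of the penalty is enough for linear convergence of every PGD sequence that does not escape to infinity, whatever the sampling pattern. The smoothness, jump, KL and nondegeneracy hypotheses of earlier work can then be dropped. For the standard discontinuous thresholding rules, we also determined the exact eventual rate and which limits are local minimizers. The proof gives no quantitative bound on the rate in terms of the noise level, and finding one remains open.

\appendices

\section{Proof of Lemma 1}

Write $\mathcal S(Z)=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$. The unit vector $\xi_i^k=(u_i^k,v_i^k)/\sqrt2$ is an eigenvector of $\mathcal S(Z_k)$ with eigenvalue $z_i^k$. Hence $(\mathcal S(Z)-z_i^kI)\xi_i^k=O(t_k)$. Since $z_i^k\to z_i$, the component of $\xi_i^k$ orthogonal to the $z_i$-eigenspace of $\mathcal S(Z)$ is $O(t_k)$. So for every function $h$ on the spectrum of $\mathcal S(Z)$,
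\begin{equation}\label{quad}
(\xi_i^k)^Th(\mathcal S(Z))\xi_i^k=h(z_i)+O(t_k^2).
\end{equation}
Taking $h(t)=t$ gives $z_i^k-z_i=(u_i^k)^T(Z_k-Z)v_i^k+O(t_k^2)$, and \eqref{l1} follows.

The condition on $\dot z$ provides an odd $h$ with $h(z_i)=\dot z_i$ for all $i$. Then $h(\mathcal S(Z))=\mathcal S(D)$ for $D=\sum_i\dot z_iu_iv_i^T$. Multiplying \eqref{quad} by $x_i^k$ and summing gives $\langle D,X_k\rangle=\sum_i\dot z_ix_i^k+O(t_k^2)$, which is \eqref{l2}.

The operator $\mathcal KW=K_1W+WK_2$ is skew-adjoint. Every spectral pair has $\langle\mathcal KZ,X\rangle=0$, because $XZ^T$ and $Z^TX$ are symmetric. Subtracting this identity for $(X,Z)$ from the one for $(X_k,Z_k)$ gives
\begin{multline*}
\langle\mathcal KZ,X_k-X\rangle-\langle\mathcal KX,Z_k-Z\rangle\\
=-\langle\mathcal K(Z_k-Z),X_k-X\rangle=o(t_k).
\end{multline*}
Together with \eqref{l1} and \eqref{l2}, this proves \eqref{l3}.

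\section{Proof of Theorem 1}

A matrix $X$ is stationary exactly when there is $w\in\R^d$ such that $(X,\A^*w)$ is a spectral pair and $y=w+\A X$. We first parametrize all spectral pairs of this form, then define $\mathcal N$, and finally prove the two inequalities.

\subsection{Charts}

For $s\ge0$, the set $J_i(s)=\{x>0:s\in\partial R_i(x)\}$ is an interval, possibly empty or a single point. Let $\kappa_i\in[0,\infty]$ be the limit of the slopes of $R_i$ as $x\downarrow0$. Let $\mathcal E$ consist of $0$, the finite $\kappa_i$, and all $s$ for which some $J_i(s)$ has nonempty interior. For fixed $i$ these interiors are disjoint, so $\mathcal E$ is countable.

A \emph{chart} is a smooth submanifold $S\subset\R^d$, with smooth maps $U,V,N,s_1,\dots,s_m$ on it, such that:
\begin{itemize}
\item[(C1)] $\A^*w=U(w)\Sigma(w)V(w)^T$, where $U,V$ are orthogonal, $\Sigma=\diag(s_1,\dots,s_m)$ and $s_i\ge0$. Each relation $s_i=s_j$ or $s_i=0$ holds everywhere or nowhere on $S$.
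\item[(C2)] With $s_{m+l}(w):=w_l$, every subfamily of $s_1,\dots,s_{m+d}$ defines a map of constant rank on $S$.
\item[(C3)] The columns of $N(w)$ form an orthonormal basis of the normal space of $S$ at $w$.
\end{itemize}
We write $\nabla s_i$ for the gradient along $S$.

There is a countable family of charts with the following property. For each $w$ and each ordering $z_1,\dots,z_m$ of the singular values of $\A^*w$, some chart contains $w$, has $s_i(w)=z_i$ for all $i\le m$, and satisfies
\begin{equation}\label{frozen}
s_i\text{ is constant on }S\text{ whenever }z_i\in\mathcal E.
\end{equation}

To construct it, fix a permutation and a finite set $\mathcal E'\subset\mathcal E$ containing $0$. Let $s_i(w)$ be the correspondingly permuted singular values of $\A^*w$. These functions are semialgebraic. By semialgebraic stratification \cite{BCR}, $\R^d$ is a finite union of smooth manifolds on which the $s_i$ are smooth, (C2) holds, and each relation $s_i=s_j$ or $s_i=e$, $e\in\mathcal E'$, holds everywhere or nowhere. (On a semialgebraic set these properties hold locally outside a semialgebraic subset of lower dimension, so one can use induction on the dimension.) On each such manifold the multiplicities are constant, so the spectral projectors are smooth. Hence $U,V,N$ can be chosen smoothly near each point. Cover each manifold by countably many such neighborhoods, and let $\mathcal E'$ and the permutation vary.

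\subsection{Types of Spectral Pairs}

Consider a spectral pair $(X,\A^*w)$ with a decomposition \eqref{pair}, and choose a chart as above. Call an index $i$
\begin{itemize}
\item \emph{moving} if $x_i>0$ and $z_i\notin\mathcal E$;
\item \emph{flat} if $x_i$ is in the interior of $J_i(z_i)$;
\item \emph{pinned} otherwise.
\end{itemize}
For a pinned index, either $x_i=0$, or $z_i\in\mathcal E$ and $x_i$ is an endpoint of $J_i(z_i)$. The \emph{type} of the decomposition consists of the chart, this partition of the indices, the open intervals of the flat indices, and the pinned values $x_i$. There are countably many types.

Fix a type. Let $p=\dim S$ and let $\I$ be the set of moving indices. By (C1), the compact Lie group of orthogonal pairs $(O_1,O_2)$ with $O_1\Sigma(w)O_2^T=\Sigma(w)$ is the same for all $w\in S$. Let $\mathbb F$ be the product of this group and the open intervals of the flat indices. For $w\in S$, $a\in\R^{\I}$ and $\phi\in\mathbb F$, define
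\[
\mathsf X(w,a,\phi)=U(w)O_1\diag(x)O_2^TV(w)^T.
\]
Here $x$ takes its moving entries from $a$, its flat entries from $\phi$, and its pinned entries from the type. Every decomposition of this type arises in this way, with $u_i$ and $v_i$ the columns of $U(w)O_1$ and $V(w)O_2$.

These two orthogonal matrices also diagonalize $\A^*w$. Therefore, for any tangent vector $(\dot w,\dot a,\dot\phi)$, the derivative $\dot X$ of $\mathsf X$ and the matrix $\dot Z=\A^*\dot w$ have the form \eqref{vel}, with
\begin{equation}\label{zdot}
\dot z_i=\langle\nabla s_i,\dot w\rangle=u_i^T(\A^*\dot w)v_i .
\end{equation}
By (C1), $\dot z$ satisfies the condition of Lemma 1.

If $i\notin\I$ and $x_i\ne0$, then $\nabla s_i=0$ by \eqref{frozen}. So \eqref{zdot} gives $\langle\A\mathsf X,\dot w\rangle=\sum_{i\in\I}a_i\langle\nabla s_i,\dot w\rangle$ for every tangent vector $\dot w$. Consequently
\begin{equation}\label{split}
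w+\A\mathsf X=w+\sum_{i\in\I}a_i\nabla s_i(w)+N(w)\,\mathsf n(w,a,\phi),
\end{equation}
where $\mathsf n=N^T\A\mathsf X$ is a smooth map into $\R^{d-p}$. Thus $\phi$ affects only the normal component.

\subsection{A Lipschitz Parametrization}

The parameters $(w,a)$ of a spectral pair of this type lie in the Borel set
\[
\Lambda=\{(w,a)\in S\times(0,\infty)^{\I}:s_i(w)\in\partial R_i(a_i)\setminus\mathcal E,\ i\in\I\}.
\]
We claim that $\Lambda$ is a countable union of Lipschitz images of Borel subsets of $\R^p$.

Put $\tau_i=s_i(w)-a_i$ for $i\in\I$, and $\tau_i=s_i(w)$ for $m<i\le m+d$. In this subsection, sums run over these indices, and $\delta$ denotes a difference between two points of $\Lambda$. For $i\in\I$, $\delta s_i=0$ implies $\delta a_i=0$, because $s_i\notin\mathcal E$. With \eqref{mono}, this gives
\begin{equation}\label{signs}
\operatorname{sign}\delta\tau_i=\operatorname{sign}\delta s_i,\qquad\|(\delta w,\delta a)\|\le\|\delta\tau\|.
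\end{equation}
Fix $w_0\in S$ and let $\theta=\sum_i\tau_i\nabla s_i(w_0)$, a vector in the $p$-dimensional tangent space at $w_0$. We show that $\|\delta\tau\|\le C\|\delta\theta\|$ whenever both points have $w$ near $w_0$.

If not, there is a sequence of pairs of points, with both $w$-components tending to $w_0$, along which $\delta\tau/\|\delta\tau\|\to b\ne0$ and $\sum_ib_i\nabla s_i(w_0)=0$. Consider the nonzero vectors $b'$ that satisfy this linear relation and have $b_i'b_i>0$ on their support. Choose one with minimal support $\mathcal C$, that is, an elementary vector in the sense of \cite{Rock}. Every linear relation supported in $\mathcal C$ is a multiple of $b'$. Otherwise we could add a multiple of it to $b'$ until a first coordinate vanishes, contrary to minimality.

So $(s_i)_{i\in\mathcal C}$ has rank $|\mathcal C|-1$ at $w_0$, and hence on $S$ by (C2). By the constant rank theorem, it maps a neighborhood of $w_0$ into the zero set of a smooth function $h$ whose gradient at the image of $w_0$ is $b'$. Far enough along the sequence, the mean value theorem gives $\sum_{i\in\mathcal C}\partial_ih(\zeta)\,\delta s_i=0$ at an intermediate point $\zeta$. By \eqref{signs}, every term of this sum is eventually positive. This is a contradiction.

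Thus, for $w$ near $w_0$, the continuous map $(w,a)\mapsto\theta$ is injective on $\Lambda$ and has a Lipschitz inverse. Its image $\Theta$ is a Borel set. Countably many such neighborhoods cover $S$, which proves the claim.

\subsection{The Exceptional Set}

Fix one of these parametrizations $\theta\mapsto(w(\theta),a(\theta))$. On $\Theta\times\R^{d-p}$ define the locally Lipschitz map
\[
\Phi(\theta,\nu)=w(\theta)+\sum_{i\in\I}a_i(\theta)\nabla s_i(w(\theta))+N(w(\theta))\nu .
\]
By \eqref{mono}, there is a 1-Lipschitz function $\chi_i:\R\to\R$ such that
\begin{equation}\label{minty}
x=\chi_i(z-x)\quad\text{for all }x>0,\ z\in\partial R_i(x).
\end{equation}
This is Minty's parametrization of a monotone graph. Call $(\theta,\nu)$ \emph{regular} if:
\begin{itemize}
\item[(G1)] $\theta$ is a density point of $\Theta$ at which $(w,a)$ is differentiable relative to $\Theta$;
\item[(G2)] for each $i\in\I$, either $D\tau_i(\theta)=0$ or $\chi_i$ is differentiable at $\tau_i(\theta)$;
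\item[(G3)] $\nu$ is a regular value of $\phi\mapsto\mathsf n(w(\theta),a(\theta),\phi)$;
\item[(G4)] $D\Phi(\theta,\nu)$ is invertible.
\end{itemize}
At a density point every direction is tangent to $\Theta$. So relative derivatives are unique and obey the chain rule, and $Dw(\theta)$ takes values in the tangent space of $S$. If $p=0$, then (G1) and (G2) are void. If $p=d$, then (G3) is void.

We use standard facts on Lipschitz maps \cite{EG}. Condition (G1) holds almost everywhere, by the theorems of Lebesgue and Rademacher. By the coarea formula, the derivative of a real Lipschitz function vanishes almost everywhere on the preimage of a null set. Since $\chi_i$ is differentiable outside a null set, (G2) holds almost everywhere.

By Sard's theorem, (G3) holds for every $\theta$ and almost every $\nu$. The triples $(w,a,\nu)$ for which $\nu$ is a critical value form a $\sigma$-compact set, so Fubini's theorem applies, and (G3) holds almost everywhere.

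Finally, $\Phi$ maps a subset of $\R^d$ to $\R^d$. It sends null sets to null sets, and by the area formula it sends the set where $\det D\Phi=0$ to a null set. Hence the image of the nonregular points is null. Let $\mathcal N$ be the union of these images over the countably many types and parametrizations. We include the types of all ranks, so that $\mathcal N$ does not depend on $r_0$.

\subsection{Proof of \eqref{eb}}

Let $y\notin\mathcal N$. Write $X=X^*$, $w=y-\A X$ and $Z=\A^*w$. Suppose that \eqref{eb} fails. Then there are spectral pairs with $X_k\to X$,
\[
t_k:=\|\A(X_k-X)\|>0,\qquad E_k=o(t_k).
\]
By the definition of the residual,
\begin{equation}\label{dz}
Z_k-Z=E_k-\A^*\A(X_k-X).
\end{equation}
Pass to a subsequence along which the decompositions converge and $\A(X_k-X)/t_k\to-\hat w$. Then $\|\hat w\|=1$ and $(Z_k-Z)/t_k\to\A^*\hat w$.

The limiting decomposition of $(X,Z)$ has a type and parameters $\theta,\phi$. Put $\nu=\mathsf n(w,a,\phi)$. By \eqref{split}, $\Phi(\theta,\nu)=y$, so $(\theta,\nu)$ is regular.

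Apply \eqref{l3} to the velocities generated by any tangent vector $(\dot w,\dot a,\dot\phi)$. For large $k$, only moving indices contribute to the sum:
\begin{itemize}
\item A flat index has $\dot z_i=0$ by \eqref{frozen}, and $z_i^k=z_i$ because $R_i$ is affine near $x_i$.
\item A pinned index has $\dot x_i=0$. If $z_i\in\mathcal E$, then also $\dot z_i=0$. Otherwise $x_i=0$ and $z_i\ne\kappa_i$, which forces $x_i^k=0$ for large $k$.
\end{itemize}
Dividing by $t_k$, we obtain
\begin{multline}\label{test}
-\langle\dot w+\A\dot X,\hat w\rangle\\
=\lim_k\frac1{t_k}\sum_{i\in\I}\big[\dot z_i(x_i^k-x_i)-\dot a_i(z_i^k-z_i)\big].
\end{multline}
We use this identity three times.

\textit{Step 1.} Take $\dot w=0$ and $\dot a=0$. The right side of \eqref{test} is zero. By \eqref{split} and (G3), $\A\dot X$ ranges over the whole normal space of $S$ as $\dot\phi$ varies. Hence $\hat w$ is tangent to $S$. By \eqref{l1} and \eqref{zdot},
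\[
(z_i^k-z_i)/t_k\to\hat z_i:=\langle\nabla s_i,\hat w\rangle .
\]

\textit{Step 2.} Take $\dot w=\hat w$, $\dot a=0$ and $\dot\phi=0$. Then $\sum_{i\in\I}\hat z_i(x_i^k-x_i)=O(t_k)$. If $\hat z_i\neq0$, it eventually has the sign of $z_i^k-z_i$. So by \eqref{mono}, all terms of the sum are nonpositive for large $k$. Therefore
\begin{equation}\label{step2}
x_i^k-x_i=O(t_k)\quad\text{if }i\in\I\text{ and }\hat z_i\ne0.
\end{equation}

\textit{Step 3.} By (G4), choose $(\dot\theta,\dot\nu)$ that $D\Phi$ maps to $\hat w$. Let $(\dot w,\dot a)$ be the derivative of $(w,a)$ in the direction $\dot\theta$. By (G3), choose $\dot\phi$ so that the derivative of $\mathsf n$ along $(\dot w,\dot a,\dot\phi)$ is $\dot\nu$. By \eqref{split}, $\dot w+\A\dot X=\hat w$, so the left side of \eqref{test} equals $-1$. We show that each bracket on the right is $o(t_k)$.

Fix $i\in\I$ and put $\dot\tau=\dot z_i-\dot a_i$. If $\dot\tau=0$, then $\dot a_i=0$ because $\chi_i$ is 1-Lipschitz. Then $\dot z_i=0$ as well, and the bracket vanishes.

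If $\dot\tau\ne0$, then by (G2), $\chi_i$ has a derivative $\gamma$ at $z_i-x_i$. Put $\delta_k=(z_i^k-x_i^k)-(z_i-x_i)$. By \eqref{minty},
\begin{align*}
(\dot a_i,\dot z_i)&=\dot\tau\,(\gamma,1+\gamma),\\
(x_i^k-x_i,z_i^k-z_i)&=\delta_k(\gamma,1+\gamma)+o(|\delta_k|).
\end{align*}
Hence the bracket is $o(|\delta_k|)$. If $\gamma\ne-1$, then $\delta_k=O(|z_i^k-z_i|)=O(t_k)$. If $\hat z_i\ne0$, then $\delta_k=O(t_k)$ by \eqref{step2}. In the remaining case, $\dot z_i=0$ and $z_i^k-z_i=o(t_k)$. The bracket is $o(t_k)$ in all three cases.

Thus \eqref{test} reads $-1=0$. This contradiction proves \eqref{eb}.

\subsection{Proof of \eqref{kl}}

Consider spectral pairs with $X_k\to X$, $E_k\to0$ and convergent decompositions. By \eqref{eb} and \eqref{dz}, $\|Z_k-Z\|=O(\|E_k\|)$. Also
\[
G(X_k)-G(X)=-\langle Z,X_k-X\rangle+\tfrac12\|\A(X_k-X)\|^2.
\]
Using \eqref{eb}, and \eqref{l2} with $\dot z=z$ and $t_k=\|E_k\|$, we get
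\begin{multline}\label{value}
F(X_k)-F(X)=O(\|E_k\|^2)\\
+\sum_i\big[R_i(x_i^k)-R_i(x_i)-z_i(x_i^k-x_i)\big].
\end{multline}

If \eqref{kl} fails, there is such a sequence with $F(X_k)\to F(X)$ and $F(X_k)-F(X)>k\|E_k\|^2$. Since each $R_i$ is lower semicontinuous, $R_i(x_i^k)\to R_i(x_i)$ for every $i$.

Each bracket in \eqref{value} is then nonpositive for large $k$. If $x_i>0$, this follows from concavity. If $x_i=x_i^k=0$, the bracket is zero. If $x_i=0<x_i^k$ for infinitely many $k$, then $R_i$ is continuous at $0$ and $z_i=\kappa_i$, so $R_i(x)\le z_ix$ for all $x\ge0$. Hence $F(X_k)-F(X)\le C\|E_k\|^2$, a contradiction.

\section{Proof of Theorem 2}

Let $\Delta_k=X^{k+1}-X^k$. For $k\ge1$, comparing $X^{k+1}$ with $X^k$ in \eqref{sub} and using Young's inequality gives
\[
F(X^{k+1})\le F(X^k)-\tfrac{L-1}4\|\Delta_k\|^2+\tfrac1{L-1}\epsilon_k^2 .
\]
So $V_k=F(X^k)+2\epsilon_k^2/((L-1)(1-\omega^2))$ satisfies
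\begin{equation}\label{lyap}
V_k-V_{k+1}\ge c\,(\|\Delta_k\|^2+\epsilon_k^2).
\end{equation}
Hence $V_k$ decreases to some $F^*\ge0$, $F(X^k)\to F^*$ and $\Delta_k\to0$. By \eqref{res}, $E^k\to0$. If $R_1$ is unbounded, then $F$ is coercive and the sequence is bounded.

Suppose that $\|X^k\|\not\to\infty$, and let $X^*$ be a cluster point. It is stationary, since limits of spectral pairs are spectral pairs. Comparing $X^{k+1}$ with $X^*$ in \eqref{sub} gives
\begin{equation}\label{comp}
F(X^{k+1})\le F(X^*)+\tfrac L2\|X^k-X^*\|^2+\epsilon_k\|X^{k+1}-X^*\|.
\end{equation}
With lower semicontinuity, this shows that $F(X^*)=F^*$. Everything so far holds for every $y$.

Now let $y\notin\mathcal N$, take $\varepsilon$ from Theorem 1, and put $h_k=V_k-F^*$. If $k$ is large and $\|X^k-X^*\|<\varepsilon/2$, then \eqref{kl} applies to $X^{k+1}$. With \eqref{res} and \eqref{lyap}, it gives
\begin{equation}\label{contr}
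h_{k+1}\le C(\|\Delta_k\|^2+\epsilon_k^2)\le C'(h_k-h_{k+1}).
\end{equation}
Thus $h_{k+1}\le\rho^2h_k$, where $\rho^2=C'/(1+C')$. Moreover, $\|\Delta_k\|\le\sqrt{h_k/c}$ by \eqref{lyap}.

Choose a large $K$ with
\[
\|X^K-X^*\|+\sqrt{h_K/c}\,/(1-\rho)<\varepsilon/2.
\]
By induction, all later iterates stay within $\varepsilon/2$ of $X^*$, and $h_k$ contracts at every step. Summing the steps shows that $X^k\to X^*$ and
\[
\|X^{k+j}-X^*\|\le C\rho^j\sqrt{h_{k+1}},\qquad k\ge K,\ j\ge1.
\]
This is linear convergence. If $\epsilon_0=0$, then $h_k=F(X^k)-F(X^*)$, and bounding $h_{k+1}$ by \eqref{comp} and by \eqref{contr} gives the last assertion.

\section{Proof of Theorem 3}

Let $X^*$ minimize $F$ on the ball of radius $2\delta$ around it. Since $\mathcal N$ does not depend on $L$, we may take $L$ with $(L-1)\delta^2/2>F(X^*)+1$.

Let $\|X-X^*\|<\delta$ and $h:=F(X)-F(X^*)\le1$, and let $X^+$ be one PGD step from $X$. By \eqref{sub},
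\[
\tfrac{L-1}2\|X^+-X\|^2\le F(X)-F(X^+)\le F(X^*)+1.
\]
So $\|X^+-X\|<\delta$, and hence $F(X^*)\le F(X^+)\le F(X^*)+h$. The same inequality now gives $\|X^+-X\|\le C\sqrt h$. By \eqref{res}, the residual at $X^+$ is also at most $C\sqrt h$. The choice $X=X^*$ shows that $X^*$ is stationary.

If $\|X-X^*\|$ and $h$ are below a small constant $\delta'$, then \eqref{eb} applies to $X^+$ and yields
\[
\|\A(X-X^*)\|\le\|X-X^+\|+\|\A(X^+-X^*)\|\le C\sqrt h.
\]
If $\|X-X^*\|<\delta'\le h$, the required inequality holds after decreasing $c$.

\section{Proof of Theorem 4}

\subsection{Part (i)}

Necessity is clear. Suppose that $H\succeq0$ at a stationary point $X^*$ of rank $r$.

For $X\in\mathcal M_r$, let $Z$ be $\grad\bar R(X)$ minus the component of $\nabla G(X)$ normal to $\mathcal M_r$. By \eqref{gradR} and an SVD of that normal component, $(X,Z)$ is a spectral pair. Its residual is $\grad F(X)$.

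Apply \eqref{value} to any sequence of such pairs with $X_k\to X^*$ and convergent decompositions. The brackets with $i>r$ vanish. If $R''\equiv0$, so do the others. If $R''<0$, they are
\[
O(|x_i^k-x_i|^2)=O(|z_i^k-z_i|^2)=O(\|E_k\|^2),
\]
by \eqref{l1}. Since every sequence tending to $X^*$ has such a subsequence, the function $f$ in \eqref{hess} satisfies, near $0$,
\begin{equation}\label{two}
|f(e)|\le C\|\nabla f(e)\|^2.
\end{equation}

Put $\eta=1/(4C)$. Since $H\succeq0$, there is a ball $\|e\|\le\delta$ on which \eqref{two} holds and $f(e)\ge-\eta\|e\|^2/4$. Suppose that $f(e_0)<0$ for some $\|e_0\|\le\delta/2$. The function $f(e)+\eta\|e-e_0\|^2$ is nonnegative on the boundary of the ball, so it has a negative minimum at an interior point $e$. There $\nabla f(e)=-2\eta(e-e_0)$, and
\[
\eta\|e-e_0\|^2<|f(e)|\le4C\eta^2\|e-e_0\|^2=\eta\|e-e_0\|^2.
\]
This is impossible. Thus $X^*$ is a local minimizer on $\mathcal M_r$.

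For a general $X$ near $X^*$, let $X_r$ be its best rank-$r$ approximation, which is also near $X^*$. Since $G$ is locally Lipschitz and $R(x)/x\to\infty$,
\[
F(X)-F(X_r)\ge\sum_{i>r}\big[R(\sigma_i(X))-C\sigma_i(X)\big]\ge0.
\]
So $X^*$ is a local minimizer of $F$.

\subsection{The Backward Map}

This subsection uses only Assumption 2. Suppose that $X^k=\varphi(e_k)$ and $X^{k+1}=\varphi(e_{k+1})$ lie on $\mathcal M_r$ near a stationary point. The first-order condition for \eqref{sub} is
\[
\nabla f(e_{k+1})+D\varphi(e_{k+1})^*\big[\B(\varphi(e_{k+1})-\varphi(e_k))-\Xi^k\big]=0.
\]
At the origin, the derivative of the left side is $-I$ in $e_k$ and $I+H$ in $e_{k+1}$. By the implicit function theorem, all sufficiently small solutions satisfy
\begin{equation}\label{back}
e_k=\Gamma(e_{k+1},\Xi^k),
\end{equation}
where $\Gamma$ is $C^1$, $\Gamma(0,0)=0$ and $D_1\Gamma(0,0)=I+H$. This holds even when $P_L$ has ties.

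If the stationary point is the limit of the sequence, then passing to the limit in the second-order condition for \eqref{sub} gives $I+H\succeq0$.

\subsection{Part (ii)}

Let $\mathcal Z_r$ be the set of stationary points of rank $r$ at which $I+H\succeq0$ and $H$ has a negative eigenvalue. By Theorem 2 and part (i), it suffices to show that convergence to a point of $\mathcal Z_r$ has probability zero.

Fix a point of $\mathcal Z_r$, and choose $\eta>0$ so that all negative eigenvalues of $H$ are at most $-4\eta$. Choose a small coordinate ball, with image $\mathcal U\subset\mathcal M_r$, on which \eqref{back} applies and $D_1\Gamma$ is within $\eta$ of $I+H$ in operator norm, for all small $\Xi$. Countably many such sets $\mathcal U$ cover $\mathcal Z_r$. It is therefore enough to prove, for each large $K$, that
\begin{equation}\label{trap}
\Pr\{X^k\in\mathcal U\text{ for all }k\ge K\}=0.
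\end{equation}

Condition on all $\Xi^j$ with $j\ne K-1$. Let $W$ be the set of points at time $K$ from which some trajectory with these perturbations stays in $\mathcal U$ forever. Take the difference, in coordinates, of two such trajectories. Let $a_k$ be the norm of its component in the negative spectral subspace of $H$, and $b_k$ the norm of the orthogonal component. By \eqref{back},
\begin{align*}
a_k-b_k&\le(1-4\eta)a_{k+1}-b_{k+1}+2\eta(a_{k+1}+b_{k+1})\\
&=(1-2\eta)(a_{k+1}-b_{k+1}).
\end{align*}
Both sequences are bounded, so iterating gives $a_K\le b_K$. Hence $W$ lies in a Lipschitz graph of positive codimension, and it is null in $\mathcal M_r$.

By Property 1 and \eqref{gradR}, $X^K\in W$ implies that $Q^{K-1}$ has the form
\[
X+\tfrac1L\grad\bar R(X)+Y,
\]
with $X\in W$ and $Y$ normal to $\mathcal M_r$ at $X$. This expression is a $C^1$ map on the normal bundle of $\mathcal M_r$, a manifold of dimension $mn$. The part of the bundle over $W$ is null, so its image is null in $\R^{m\times n}$. Conditionally, $X^{K-1}$ is fixed and $Q^{K-1}$ has a density. This proves \eqref{trap}.

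\section{Proof of Theorem 5}

By Theorem 2, $X^k\to X^*$ linearly, so $X^k=\varphi(e_k)$ for large $k$. If some $X^k$ equals $X^*$, the sequence is constant from then on by \eqref{lyap}. Otherwise $e_k\ne0$, and \eqref{back} gives
\begin{equation}\label{perron}
e_k=(I+H)e_{k+1}+o(\|e_{k+1}\|),\qquad I+H\succeq0.
\end{equation}

Let $\nu'<\nu''$ be consecutive distinct eigenvalues of $I+H$. Let $a_k$ and $b_k$ be the norms of the components of $e_k$ for the eigenvalues at most $\nu'$ and at least $\nu''$, respectively. Then
\[
a_k\le\nu'a_{k+1}+o(\|e_{k+1}\|),\quad b_k\ge\nu''b_{k+1}-o(\|e_{k+1}\|).
\]
Fix $\vartheta\in(\nu'/\nu'',1)$. For each $t>0$ there is $k(t)$ such that, for $k\ge k(t)$,
\[
a_{k+1}\le tb_{k+1}\quad\Longrightarrow\quad a_k\le\vartheta tb_k.
\]
Suppose that $\ell=\liminf a_k/b_k$ is finite. For every $t>\ell$, backward induction from arbitrarily large indices gives $a_k\le\vartheta tb_k$ for all $k\ge k(t)$. Hence $\limsup a_k/b_k\le\vartheta\ell$, which forces $a_k/b_k\to0$. So at each spectral gap, the ratio tends either to $0$ or to $\infty$.

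Let $1+\mu$ be the eigenvalue just below the first gap at which the ratio tends to $\infty$, or the largest eigenvalue if there is no such gap. The components of $e_k$ outside its eigenspace are $o(\|e_k\|)$. Thus \eqref{perron} becomes
\[
e_k=(1+\mu)e_{k+1}+o(\|e_{k+1}\|).
\]
If $\mu\le0$, then $\liminf\|e_{k+1}\|/\|e_k\|\ge1$, which contradicts linear convergence. Hence $\mu>0$. The theorem follows from $X^k-X^*=D\varphi(0)e_k+o(\|e_k\|)$.

\end{document}
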